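# A Convexity Proof for Coupon Design in Advertising Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform can raise the revenue of a VCG auction by offering coupons to bidders. Shen et al. (2021) showed that such an auction with $m$ slots is a sum of $m$ auctions with identical slots. They deduced that, when all values and all other coupons are fixed, one of $m+1$ explicit numbers is an optimal coupon for a given bidder. We give a short, self-contained proof of both results in their model, where click-through rates depend only on the slot and ties favor the smaller coupon. The decomposition follows from linearity in the click-through rates. The optimal coupon is found by holding the allocation fixed, which makes the revenue convex. The proof needs no closed-form payments, no piecewise revenue formula and no separate analysis of identical slots. It also shows that $m$ candidates suffice.

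## Introduction

The VCG auction (Vickrey 1961; Clarke 1971; Groves 1973) is a standard way to sell advertising slots. A coupon is a discount per click that the platform offers to one bidder. Its recipient bids more, so bidders ranked above the recipient may pay more, but the platform bears the discount if the recipient wins. The resulting revenue is in general discontinuous in the coupon, and neither convex nor concave.

Shen et al. (2021) build their coupon algorithms on a structural result in two parts. Their Theorem 1 splits the auction into sub-auctions with identical slots. Their Theorem 2 says that, with the values and the other coupons fixed, it suffices to try zero and one optimal coupon from each sub-auction. They arrive there by first working out the revenue curve for identical slots.

In this paper we show that the curve need not be worked out. While the allocation stays the same, the revenue is convex in the coupon. The coupon can therefore be moved without loss to a point where two bids tie, and the tie is broken in the platform's favor. Our contributions, all within the model of Shen et al. (2021), are the following.

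- We prove both theorems from the definition of the auction, using linearity for the first and convexity for the second.
- We obtain the optimal coupon for identical slots as an instance of the general result, and we remove the extra candidate zero.
- We show that the same proof applies when one bidder's coupon is optimized over a sample of auctions.

### Related Works

The closest work is Shen et al. (2021), from which the model and the two theorems come. It extends a study of coupons in second-price auctions (Shen et al. 2020) and uses techniques developed for reserve prices (Mohri and Medina 2014).

Our proof also draws on the theory of position auctions. Closed-form truthful payments appear in Aggarwal, Goel, and Motwani (2006) and Edelman, Ostrovsky, and Schwarz (2007). Viewing a position auction as a combination of multi-unit auctions is well known (Devanur, Hartline, and Yan 2015; Chawla, Hartline, and Nekipelov 2014). We claim no novelty for that idea, or for the classical Groves argument that gives Proposition 1.

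Finally, a coupon acts as an additive boost (Deng et al. 2021), so the auction is an affine maximizer (Sandholm and Likhodedov 2015). Equation (3) below is the usual revenue identity for such mechanisms. It appears, for example, in Curry et al. (2024), who also use the fact that optimal welfare is a maximum of linear functions. Balcan, Sandholm, and Vitercik (2017) prove generalization bounds by dividing a parameter space into regions where revenue is linear. What we add is the observation that convexity and the tie rule are enough to locate the optimal coupon.

## Preliminaries

This section fixes the model and records one fact about sorting.

### VCG Auction with Coupons

There are $m$ slots and $n>m$ bidders. If there are fewer bidders, add dummies with value and coupon zero. The click-through rates satisfy $\alpha_1\ge\dots\ge\alpha_m\ge0$. Put $\alpha_k=0$ for $k>m$ and $d_j=\alpha_j-\alpha_{j+1}\ge 0$. The values, coupons and bids per click are $\boldsymbol v,\boldsymbol c,\boldsymbol b\in\mathbb R_+^n$.

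An *allocation* $\pi$ is a rearrangement of $(\alpha_1,\dots,\alpha_n)$, in which bidder $l$ receives $\pi_l$ clicks. Define

$$W(\boldsymbol z)=\max_\pi\ \pi\cdot\boldsymbol z\qquad(\boldsymbol z\in\mathbb R^n_+).$$

Allowing empty slots would not change this maximum. As a maximum of finitely many linear functions with nonnegative coefficients, $W$ is continuous, convex and nondecreasing in each coordinate.

Let $\boldsymbol b^{-l}$ be $\boldsymbol b$ with coordinate $l$ replaced by zero. The auction has two rules.

- **Allocation rule.** Bidders are ranked by decreasing bid. As in Shen et al. (2021), ties favor the smaller coupon. Remaining ties are broken by index. The bidder of rank $k$ receives $\alpha_k$ clicks.
- **Payment rule.** If the allocation is $\pi$, bidder $l$ pays
$$p_l=W(\boldsymbol b^{-l})-\pi\cdot\boldsymbol b^{-l}-\pi_lc_l.\tag{1}$$

A bidder may decline the coupon, which replaces it by zero. The revenue is $\sum_l p_l$.

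If $\pi$ gives slot $k$ to bidder $\sigma(k)$, then

$$\pi\cdot\boldsymbol z=\sum_{j=1}^m d_j\,\big(z_{\sigma(1)}+\dots+z_{\sigma(j)}\big).\tag{2}$$

Any order $\sigma$ that sorts $\boldsymbol z$ from largest to smallest maximizes every term at once. Such an order therefore attains $W(\boldsymbol z)$, whatever the rates are.

All proofs are given in full in the supplementary materials at the end of the paper.

## Problem Analysis

We first identify the bids and then describe the revenue under a fixed allocation.

**Proposition 1.** *For any click-through rates, accepting the coupon and bidding $v_i+c_i$ is a dominant strategy for bidder $i$.*

As in Shen et al. (2021), bidders are taken to play this strategy. Fix the values, a bidder $i$ and the other coupons $c_{-i}$. Write $y=c_i\ge0$, so that $\boldsymbol b=\boldsymbol v+\boldsymbol c$ is an affine function of $y$, and let $Rev(y)$ be the revenue.

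**Definition 1 (Frozen revenue).** *For an allocation $\pi$, let $R_\pi(y)$ be the sum of the payments (1) evaluated at $\pi$, whether or not the auction selects $\pi$.*

Since $\pi\cdot\boldsymbol b^{-l}+\pi_lc_l=\pi\cdot\boldsymbol b-\pi_lv_l$, we have

$$R_\pi(y)=\pi\cdot\boldsymbol v+\sum_{l=1}^n\big[W(\boldsymbol b^{-l})-\pi\cdot\boldsymbol b\big].\tag{3}$$

**Proposition 2.** *The function $R_\pi$ is convex, and it is nondecreasing if $\pi_i=0$. At every $y$ where $\pi\cdot\boldsymbol b=W(\boldsymbol b)$,*

$$R_\pi(y)\le Rev(y)\le W(\boldsymbol v).\tag{4}$$

### Comparison with Related Work

The published route to the optimal coupon has three stages (Shen et al. 2021). The negative revenue for identical slots is written as a formula with four branches (their Equation (6)). Its discontinuity, its shape on each side and its optimum are then determined (their Proposition 4). Finally the sub-auctions are added together. Their detailed proofs are in a supplement that was not available to us, so our comparison is with this route.

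Proposition 2 replaces the first two stages. It is read off from (3), and it holds for arbitrary rates. No slope or jump is calculated. Convexity also saves work over an argument by linear pieces. The revenue can bend where bidder $i$ meets the $(m+1)$-th rival bid, and such an argument has to rule out that point. The allocation does not change there, so the point never enters our proof.

For the decomposition the saving is smaller, since that statement was already elementary. There we only avoid deriving and adding up the payment formulas.

## Solution for the General Case

We now state the two theorems.

### The Sub-VCG Auctions

For $j\in[m]=\{1,\dots,m\}$, let $A_j$ be the VCG auction with the same bidders, values and coupons, and with $j$ slots of rate $d_j$ each.

**Theorem 1** (Shen et al. 2021). *For all $\boldsymbol v$ and $\boldsymbol c$, the original auction and $A_1,\dots,A_m$ receive the same bid profile. Each bidder's clicks and payment in the original auction equal that bidder's total clicks and total payment in $A_1,\dots,A_m$.*

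### The Optimal Coupon

Let $b_{-i,(j)}$ be the $j$-th highest bid among the rivals of bidder $i$, and put

$$y_j=\max\{b_{-i,(j)}-v_i,\,0\},\qquad J=\{j\in[m]:d_j>0\}.$$

**Theorem 2.** *Fix $\boldsymbol v$ and $c_{-i}$.*

1. *If the rates are not all zero, then $Rev$ attains its maximum over $[0,\infty)$ at $y_j$ for some $j\in J$.*
2. *For any rates, $\{y_1,\dots,y_m\}$ contains an optimal coupon for bidder $i$ in the original auction, and each $y_j$ is an optimal coupon for bidder $i$ in $A_j$.*

Part 2 implies Theorem 2 of Shen et al. (2021), whose candidate set is $\{0\}\cup\{y_1,\dots,y_m\}$. Their statement speaks of "the" optimal coupon. Example 1 shows that this must be read as "an" optimal coupon, and Example 2 shows that the tie rule cannot be dropped.

**Example 1.** *Let $\boldsymbol\alpha=(1,\frac12)$, $\boldsymbol v=(2,0,1)$, $i=3$ and $c_1=c_2=0$. The revenue is $\frac12$ for $y\le1$ and $1-y$ for $y>1$. Every coupon in $[0,1]$ is optimal, while the candidates are only $0$ and $1$.*

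**Example 2.** *Take one slot of rate $1$, with $\boldsymbol v=(1,0)$, $i=2$ and $c_1=0$. The revenue is $y$ for $y\le1$ and $1-y$ for $y>1$. If the tie at $y=1$ favored the larger coupon, the revenue there would be $0$ and no coupon would be optimal.*

The coordinate step in Algorithm 2 of Shen et al. (2021) chooses one coupon for a whole sample of auctions. Our proof covers this step too.

**Corollary 1.** *Consider $T$ auctions, indexed by a superscript $t$, each with its own fixed values, rates and rival coupons. Suppose some rate is positive, and that bidder $i$ receives the same coupon $y\ge0$ in all of them. Then the total revenue is maximized at some $y_j^t$ with $d_j^t>0$.*

## Conclusion

We have reproved the decomposition and the optimal-coupon theorem of Shen et al. (2021). The first holds because the outcome is linear in the click-through rates. The second holds because the revenue of a fixed allocation is convex in the coupon and ties favor the platform. These results concern one bidder's coupon at a time, and make no claim about optimizing all coupons jointly.

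## References

Aggarwal, G.; Goel, A.; and Motwani, R. 2006. Truthful Auctions for Pricing Search Keywords. In *Proceedings of ACM EC*.

Balcan, M.-F.; Sandholm, T.; and Vitercik, E. 2017. Generalization Guarantees for Multi-item Profit Maximization: Pricing, Auctions, and Randomized Mechanisms. arXiv:1705.00243.

Chawla, S.; Hartline, J.; and Nekipelov, D. 2014. Mechanism Design for Data Science. arXiv:1404.5971.

Clarke, E. H. 1971. Multipart Pricing of Public Goods. *Public Choice* 11: 17–33.

Curry, M.; Thoma, V.; Chakrabarti, D.; McAleer, S.; Kroer, C.; Sandholm, T.; He, N.; and Seuken, S. 2024. Automated Design of Affine Maximizer Mechanisms in Dynamic Settings. arXiv:2402.08129.

Deng, Y.; Mao, J.; Mirrokni, V.; and Zuo, S. 2021. Towards Efficient Auctions in an Auto-bidding World. arXiv:2103.13356.

Devanur, N. R.; Hartline, J. D.; and Yan, Q. 2015. Envy Freedom and Prior-free Mechanism Design. *Journal of Economic Theory* 156: 103–143.

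Edelman, B.; Ostrovsky, M.; and Schwarz, M. 2007. Internet Advertising and the Generalized Second-Price Auction: Selling Billions of Dollars Worth of Keywords. *American Economic Review* 97(1): 242–259.

Groves, T. 1973. Incentives in Teams. *Econometrica* 41(4): 617–631.

Mohri, M.; and Medina, A. M. 2014. Learning Theory and Algorithms for Revenue Optimization in Second Price Auctions with Reserve. In *Proceedings of ICML*, 262–270.

Sandholm, T.; and Likhodedov, A. 2015. Automated Design of Revenue-Maximizing Combinatorial Auctions. *Operations Research* 63(5): 1000–1025.

Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2020. Learning to Design Coupons in Online Advertising Markets. In *Proceedings of AAMAS*, 1242–1250.

Shen, W.; Tang, P.; Wang, X.; Xu, Y.; and Yang, X. 2021. Coupon Design in Advertising Systems. In *Proceedings of the AAAI Conference on Artificial Intelligence* 35(6).

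Vickrey, W. 1961. Counterspeculation, Auctions, and Competitive Sealed Tenders. *Journal of Finance* 16(1): 8–37.

## Supplementary Materials

### Proof of Proposition 1

Let $\boldsymbol z$ be $\boldsymbol b$ with coordinate $i$ replaced by $v_i+c_i$. By (1), the utility of bidder $i$ is

$$\pi_iv_i-p_i=\pi\cdot\boldsymbol z-W(\boldsymbol b^{-i})\le W(\boldsymbol z)-W(\boldsymbol b^{-i}).$$

The bound does not depend on $b_i$, and the bid $v_i+c_i$ attains it. Declining the coupon replaces $c_i$ by zero, which cannot raise the bound. ∎

### Proof of Theorem 1

By Proposition 1, every one of the auctions receives the bids $\boldsymbol v+\boldsymbol c$. The ranking does not involve $\boldsymbol\alpha$, so the selected allocation is linear in $\boldsymbol\alpha$. By (2), so is each $W(\boldsymbol b^{-l})$, and hence so is each payment (1). The rate vector of $A_j$ has $d_j$ in its first $j$ coordinates and zero elsewhere. These vectors sum to $\boldsymbol\alpha$, so the clicks and payments add up as claimed. ∎

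### Proof of Proposition 2

In (3), each $W(\boldsymbol b^{-l})$ is convex and nondecreasing in $y$. The term $\pi\cdot\boldsymbol b$ is affine in $y$, and constant if $\pi_i=0$. This proves the first sentence.

Now suppose $\pi\cdot\boldsymbol b=W(\boldsymbol b)$, and let $\pi^*$ be the allocation that the auction selects. The brackets in (3) are the same for $\pi$ and $\pi^*$, and they are nonpositive because $W$ is monotone. Hence $Rev(y)\le\pi^*\cdot\boldsymbol v\le W(\boldsymbol v)$, and it remains to show $\pi\cdot\boldsymbol v\le\pi^*\cdot\boldsymbol v$.

Among equal bids, a smaller coupon means a larger value. So the auction's ranking also sorts $\boldsymbol b+\varepsilon\boldsymbol v$ for small $\varepsilon>0$, and (2) gives

$$\pi\cdot(\boldsymbol b+\varepsilon\boldsymbol v)\le\pi^*\cdot(\boldsymbol b+\varepsilon\boldsymbol v).$$

Cancel $\pi\cdot\boldsymbol b=\pi^*\cdot\boldsymbol b$ and divide by $\varepsilon$. ∎

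### Proof of Theorem 2

*Part 1.* The set $Y=\{y_j:j\in J\}$ is finite and nonempty. Take any $y\in[0,\infty)\setminus Y$, and let $I$ be the maximal interval of $[0,\infty)\setminus Y$ containing it.

For $j\in J$, the difference $b_i-b_{-i,(j)}$ has no zero on $I$, so it keeps its sign. The set of winners of $A_j$ is therefore constant on $I$. By Theorem 1, the original auction selects a single allocation $\pi$ throughout $I$. By continuity, $\pi\cdot\boldsymbol b=W(\boldsymbol b)$ on the closure of $I$, so (4) holds there.

Proposition 2 now gives an endpoint $e\in Y$ of $I$ with $R_\pi(y)\le R_\pi(e)$:

- If $I$ lies between two points of $Y$, this is convexity.
- If $I=(e,\infty)$, then $R_\pi$ is convex and bounded above on $[e,\infty)$, hence nonincreasing.
- If $I=[0,e)$, then $b_i<b_{-i,(j)}$ on $I$ for all $j\in J$. So $\pi_i=0$ and $R_\pi$ is nondecreasing.

Therefore

$$Rev(y)=R_\pi(y)\le R_\pi(e)\le Rev(e),$$

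and the best point of $Y$ is optimal over $[0,\infty)$.

*Part 2.* In an auction whose rates are all zero, every coupon is optimal. Otherwise apply Part 1 to the original auction, or to $A_j$, for which $J=\{j\}$. ∎

### Proof of Corollary 1

Repeat Part 1 with $Y=\{y_j^t:d_j^t>0\}$. On $I$, each auction $t$ selects a single allocation $\pi^t$. By Proposition 2, the sum of their frozen revenues is convex. On the closure of $I$ it is at most the total revenue, which is at most $\sum_tW^t(\boldsymbol v^t)$. If $0\in I$, then $\pi_i^t=0$ for every $t$, so the sum is nondecreasing. The same three cases give a point of $Y$ with at least as much total revenue as $y$. ∎
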